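\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{\bf Randomized Matrix Computations\\ with Logarithmically Many Random Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding a small Gaussian matrix to any $n\times n$ matrix makes it well conditioned,
and multiplying by a Gaussian matrix makes pivoting unnecessary.
We prove that $O(\log n)$ random bits suffice for both tasks if polynomial bounds are allowed.
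From $O(\log(n/\delta))$ bits we construct a matrix $R$ with $\|R\|\le1$ such that,
for every matrix $A$, the smallest singular value of $A+\varepsilon R$ is at least
$\varepsilon(\delta/n)^{O(1)}$ with probability at least $1-\delta$.
The number of bits is optimal up to a constant factor; the best previous construction used order $n\log n$ bits.
The matrix $R$ can be applied to a vector in $O(n\log^2(n/\delta))$ flops.
The multiplier $I+R/2$ gives polynomial growth in Gaussian elimination with no pivoting for every nonsingular input,
and it supports low-rank additive preconditioning and sampling with no oversampling.
Thus explicit lists of polynomially many matrices can replace Gaussian matrices in these computations.
We also prove that Toeplitz and Toeplitz-like matrices cannot replace them, whatever their distribution.
\end{abstract}

\section{Introduction}\label{sintro}

Pan, Qian and Zheng \cite{PQZ12} used Gaussian random matrices to precondition ill conditioned matrices,
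to remove pivoting from Gaussian elimination, and to approximate singular spaces.
Their proofs need Gaussian entries, but their tests succeeded with far fewer random parameters.
In their Section 5.6 they asked how far the randomness can be weakened.
The same question has recently been raised for the perturbations of smoothed analysis
\cite[Section 3.1]{S26}, \cite{CDDR26}.
We determine the number of random bits required for polynomial bounds, up to a constant factor.

\subsection{Preconditioning from a short seed: the basic theorem}\label{sbasic}

Throughout, matrices are real, $\|\cdot\|$ is the 2-norm,
$\sigma_j(A)$ is the $j$th largest singular value of $A$, and logarithms are binary.
A {\em sketch} is a matrix with a single nonzero entry, equal to $\pm1$, in every column.
We also allow a sketch to have no rows.

\begin{theorem}\label{thmain}
There are a constant $c$ and a deterministic algorithm that, given $n\ge2$, $0<\delta\le1/2$ and a seed of
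$O(\log(n/\delta))$ bits, computes an $n\times n$ matrix $R$ in time polynomial in $n$ and $\log(1/\delta)$,
with the following properties.

(i) $\|R\|\le1$, and $R$ is a linear combination of $O(\log^2(n/\delta))$ products $S^TS'$ of sketches with at most $2n$ rows.
Hence $R$ and $R^T$ can be applied to a vector in $O(n\log^2(n/\delta))$ flops.

(ii) For every $n\times n$ matrix $A$, every $\varepsilon>0$ and a uniformly random seed,
$$\Pr\{\sigma_n(A+\varepsilon R)\ge\varepsilon(\delta/n)^c\}\ge1-\delta.$$
\end{theorem}

The algorithm never reads $A$, and no bound on $\|A\|$ is assumed.
Running over all seeds gives an explicit list of $(n/\delta)^{O(1)}$ matrices,
and every $A$ is preconditioned by all but a fraction $\delta$ of them.

The best previous result is due to Chenakkod, Derezi\'nski, Dong and Rudelson \cite{CDDR26}.
For fixed $\varepsilon$ and $\delta$ they use $O(n\log n)$ random bits and obtain condition number $O(n)$.
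We decrease the number of bits exponentially, but our condition number is a polynomial of very high degree.
We make no practical claim for the constants of our construction.

\subsection{Elimination with no pivoting, sampling, and low-rank preprocessing}\label{sappl0}

We write GENP for Gaussian elimination with no pivoting.
The next theorem gives short-seed versions of the three basic tools of \cite{PQZ12}.

\begin{theorem}\label{thappl}
There is a constant $c$ such that the following holds for $n\ge2$ and $0<\delta\le1/2$.
Let $M=I+R/2$, where $R$ is the matrix of Theorem \ref{thmain} for failure probability $\delta/(3n)$,
and let $\Omega_k$ consist of the first $k$ columns of $M^T$.
Then $M$ has condition number at most $3$, and for every $n\times n$ matrix $A$
each of the following statements holds with probability at least $1-\delta$.

(a) If $A$ is nonsingular, then all leading blocks of $MA$ have smallest singular value at least $(\delta/n)^c\sigma_n(A)$.
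In GENP applied to $MA$ all multipliers are at most $(n/\delta)^c$ in absolute value,
and all Schur complements have norm at most $(n/\delta)^c\|A\|$.

(b) For all $k<n$, the orthogonal projector $P_k$ onto the range of $A\Omega_k$ satisfies
$\|A-P_kA\|\le(n/\delta)^c\sigma_{k+1}(A)$.

(c) Let $\|A\|=1$, fix $0<r<n$, write $U=\frac23\Omega_r$, and let $R'$ be the leading $r\times r$ block of an independent copy of $R$.
Then $\sigma_n(A+UR'U^T)\ge(\delta/n)^c\sigma_{n-r}(A)^2$.
\end{theorem}

The growth bound in (a) does not depend on the condition number of $A$.
Part (b) uses exactly $k$ samples. In part (c) the rank $r$ may equal the numerical nullity of $A$.

\subsection{What cannot be weakened}\label{slow0}

Theorem \ref{thbits} shows that Theorems \ref{thmain} and \ref{thappl}(a) require $\log(n/\delta)-O(1)$ bits,
even if we only ask for nonsingularity.

The tests in \cite{PQZ12} suggested that the Gaussian factors $U,V$ of an additive preprocessor $UV^T$
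can be replaced by random Toeplitz matrices.
Theorem \ref{thtoep} disproves this in the worst case.
For $6\le r\le n/8$ there is an orthogonal projector $A$ of nullity $r$ such that
$\sigma_n(A+UV^T)\le2^{-\lfloor r/8\rfloor}\|U\|\,\|V\|$
for {\em every} Toeplitz $n\times r$ matrix $U$ and every $V$.

\subsection{The technique}\label{stech}

With a constant number of random bits one can halve the numerical nullity of a matrix,
at the price of lowering the tolerance by a constant factor.
This requires a sketch that maps the trailing singular spaces almost isometrically into a space of comparable dimension.
About $\log n$ halvings remove the nullity altogether. There are two obstacles.

First, every halving needs a new sketch, and an independent sketch costs order $\log n$ bits.
We write each sketch as a product of factors that are renewed every $1,2,4,\dots$ steps.
A factor that lives for $\ell$ steps needs $O(\ell)$ bits, and {\em it takes them from bits that earlier steps have already used}.
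This is legitimate because the current singular spaces nearly lie in older ones, which are independent of those bits.

Second, a step driven by $O(1)$ bits fails with constant probability, and we cannot detect the failure without reading $A$.
We therefore add together many copies of the construction, called threads,
which share the same bits but are delayed by different amounts.
At any time one thread matches the current numerical nullity.
The threads ahead of it have negligible rank, and those behind it have negligible norm.
A failure only passes the work to a thread that is further behind.

\subsection{Organization of the paper and selective reading}\label{sorg}

Section \ref{sdef} contains definitions and a perturbation lemma, and Section \ref{srand} three probabilistic lemmas.
We construct $R$ in Section \ref{scon} and analyze it in Section \ref{sproof}.
In Section \ref{sext} we deduce Theorems \ref{thmain} and \ref{thappl}.
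Section \ref{slow}, on lower bounds, can be read on its own.
Section \ref{srel} discusses related work and open problems.

\section{Definitions and basic results}\label{sdef}

\subsection{Numerical nullity and approximate isometries}

For a square matrix $A$ and $s>0$, let $\Y(A,s)$ be the span of the right singular vectors with singular values at most $s$.
Its dimension $\nu(A,s)=\nu(A^T,s)$ is the {\em numerical nullity} of $A$ for the tolerance $s$.
It is also the largest dimension of a subspace on which $\|Ax\|\le s\|x\|$. This gives the following fact.

\begin{fact}\label{fanu}
We have $\nu(A+L,s)\le\nu(A,s)+\rank L$ and $\nu(A+\Delta,s)\le\nu(A,s+\|\Delta\|)$.
If $A$ is $d\times d$ and the $d\times(d-e)$ matrices $Q,Q'$ have orthonormal columns, then
$\nu(A,s)\le\nu(Q'^TAQ,s)+e$.
\end{fact}

\begin{definition}
A matrix $S$ is {\em $\epsilon$-isometric on a space $\Y$ with $e$ exceptions} if
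$\big|\|Sx\|-\|x\|\big|\le\epsilon\|x\|$ for all $x$ in some subspace of $\Y$ of codimension at most $e$.
Here $e$ is any nonnegative real number.
\end{definition}

\subsection{Relatively small perturbations}

Given an SVD $A=\sum_i\sigma_iu_iv_i^T$ and $s>0$, write
$$D(A,s)=\sum_i\max\{1,\sigma_i/s\}^{1/2}v_iv_i^T,\qquad
\|\Delta\|_{A,s}=\|D(A^T,s)^{-1}\Delta D(A,s)^{-1}\|.$$
Let $Q$ and $Q'$ be orthonormal bases of $\Y(A,s)$ and $\Y(A^T,s)$.
We call $\Delta^0=Q'^T\Delta Q$ the {\em compression} of $\Delta$.
Clearly $\|\Delta^0\|\le\|\Delta\|_{A,s}\le\|\Delta\|$.

\begin{lemma}\label{lepert}
Let $\|\Delta\|_{A,s}\le\kappa s$ with $0<\kappa\le1/6$.

(a) Suppose $\|(A+\Delta)x\|\le\kappa s\|x\|$, and write $x=y+z$ with $y\in\Y(A,s)$ and $z\perp\Y(A,s)$.
Then $\|D(A,s)z\|\le3\kappa\|x\|$.

(b) For $0<\sigma\le\kappa s$ we have
$\nu(A+\Delta,\sigma)\le\nu(A^0+\Delta^0,2\sigma+6\kappa^2s)\le\nu(A,s)$.
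\end{lemma}

\begin{proof}
Write $D=D(A,s)$ and $D'=D(A^T,s)$. Then
$$s\|Dz\|=\|D'^{-1}Az\|\le\|D'^{-1}Ax\|\le\kappa s\|x\|+\kappa s\|Dx\|\le\kappa s(2\|x\|+\|Dz\|),$$
which proves (a).

Now let $\|(A+\Delta)x\|\le\sigma\|x\|$. By (a), $\|y\|\ge\|x\|/2$, so the map $x\mapsto y$ is injective on any subspace of such vectors.
Since $Q'^TAz=0$,
$$\|Q'^T(A+\Delta)y\|\le\sigma\|x\|+\|Q'^T\Delta z\|\le(\sigma+3\kappa^2s)\|x\|.$$
This proves the first bound in (b). The second holds because $A^0$ has order $\nu(A,s)$.
\end{proof}

\section{Random signed permutations and sketches}\label{srand}

In this section the dimension $N$ is a power of $2$.
The numbers of random bits will not depend on $N$.

\subsection{Mixing}

We use the theorem of Kassabov \cite{K07}:
the symmetric groups have explicit generating sets of bounded size whose Cayley graphs have a uniform spectral gap.

\begin{lemma}\label{lemix}
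For $0<\zeta\le1/2$ one can generate from $O(\log(1/\zeta))$ bits a signed $N\times N$ permutation matrix $O$,
with the same distribution as $-O$, such that for all $N\times N$ matrices $G$
$$\|\E\,OGO^T-(\tr G/N)I\|_F\le\zeta\|G\|_F.$$
\end{lemma}

\begin{proof}
For $N\le2$ take a uniformly random signed permutation. Let $N\ge4$.
The matrices fixed under conjugation by all permutations are spanned by $I$ and the all-ones matrix $E$.
Let $\Pi$ be the orthogonal projector onto this span.
A lazy walk of constant length on Kassabov's graph gives a permutation matrix $P$ such that
the map $G\mapsto\E\,PGP^T$ is within $1/12$ of $\Pi$ in the operator norm.

Let $\Xi$ be a fixed diagonal matrix of signs with trace $0$.
If $\tr G=0$, then $\Pi G$ is a multiple of $E-I$, and $\Pi(\Xi(E-I)\Xi)=-(E-I)/(N-1)$.
Hence, for an independent copy $P'$ of $P$, averaged conjugation by $P\Xi P'$
has norm at most $1/3+2/12=1/2$ on the matrices of trace $0$.
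Multiply $\lceil\log(1/\zeta)\rceil$ independent copies of $P\Xi P'$ and a random sign.
\end{proof}

\subsection{Sketching}

It is convenient to allow {\em nominal sizes} $N=2^j$ with $j$ any integer.
Fix a power $n$ of $2$, and write $[N]=\min\{N,n\}$ for $N\ge1$ and $[N]=0$ for $N<1$.

\begin{lemma}\label{lehash}
Let $N\le N'$ be nominal sizes and $0<\zeta\le1/2$.
From $O(\log(N'/(N\zeta)))$ bits one can generate an $[N]\times[N']$ sketch $H$,
with $\|H\|^2=[N']/[N]\le N'/N$ if $[N]>0$, that has the following property.
For every fixed space $\Y$ of dimension at most $d$, every $0<\epsilon\le1$ and every $e>0$,
$$\Pr\{H\text{ is not $\epsilon$-isometric on $\Y$ with $e$ exceptions}\}\le\frac{2d^2/N+\zeta d}{\epsilon^2e}.$$
\end{lemma}

\begin{proof}
We can assume $d=\dim\Y$. If $[N]=[N']$, take $H=I$.
If $[N]=0$, the matrix with no rows has $d\le d^2/N$ exceptions.
Otherwise $[N]=N$. Let $r=[N']/N$ and $H=(O_1~|~\dots~|~O_r)$,
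where the $O_i$ are 4-wise independent copies of the matrix of Lemma \ref{lemix} with parameter $\zeta_0=(\zeta/(2r))^{1/2}$.
Their seeds are the values of a random cubic polynomial over a binary field of size $(r/\zeta)^{O(1)}$.

Split an orthonormal basis $Q$ of $\Y$ into blocks $Q_1,\dots,Q_r$ of $N$ rows.
Then $Q^TH^THQ-I=\sum_{i\ne j}Z_{ij}$ for $Z_{ij}=Q_i^TO_i^TO_jQ_j$.
By sign symmetry, $Z_{ij}$ and $Z_{kl}$ are uncorrelated unless $\{i,j\}=\{k,l\}$.
Write $\Phi(G)=\E\,O_1GO_1^T$, $G_i=Q_iQ_i^T$ and $G=\sum_iG_i$, so that $\tr G=d$ and $\|G\|_F^2\le rd$. Then
\begin{align*}
\E\|Q^TH^THQ-I\|_F^2&\le2\sum_{i\ne j}\E\|Z_{ij}\|_F^2=2\sum_{i\ne j}\tr(\Phi(G_i)\Phi(G_j))\\
&\le2\|\Phi(G)\|_F^2\le2d^2/N+2\zeta_0^2rd.
\end{align*}
At most $\epsilon^{-2}\|Q^TH^THQ-I\|_F^2$ eigenvalues of $Q^TH^THQ$ lie outside $[1-\epsilon,1+\epsilon]$.
Apply Markov's inequality.
\end{proof}

\subsection{Decreasing the numerical nullity by a constant factor}

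\begin{lemma}\label{lekill}
Let $\theta,p<1$ be powers of $2$. There are $\gamma>0$ and an integer $q$, depending only on $\theta$ and $p$, with the following property.
For every $N$ one can generate from $O_{\theta,p}(1)$ bits a linear combination $X$ of $q$ signed $N\times N$ permutation matrices, with $\|X\|\le1$, such that
$$\Pr\{\nu(A+U^TXV,\gamma)>\theta N\}\le p/2$$
for every $d\le N$, every $d\times d$ matrix $A$, and all $N\times d$ matrices $U,V$ with singular values in $[1/4,4]$.
\end{lemma}

\begin{proof}
Write $\kappa=2^{-14}\theta$, $\xi=2^{-20}\theta^2$ and $s_i=\kappa^{2i}$. Define
$$X=\sum_{i=0}^{q-1}\beta_i\frac{\kappa s_i}{16}O_i,$$
where the $\beta_i\in\{0,1\}$ are random bits, the $O_i$ are given by Lemma \ref{lemix} for $\zeta=2^{-17}\theta$,
and all of these are independent.
Let $A_i$ be $A$ plus the first $i$ terms of $U^TXV$, and let $k_i=\nu(A_i,s_i)$.
Since $\|A_{i+1}-A_i\|\le\kappa s_i$, the sequence $k_i$ is nonincreasing.
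We claim that if $k=k_i>\theta N$, then $k_{i+1}\le k-\xi N$ with conditional probability at least $\xi/2$.

If $\nu(A_i,s_{i+1})\le k-\xi N$, the choice $\beta_i=0$ achieves this.
Otherwise the compression $A_i^0=Q'^TA_iQ$ for the tolerance $s_i$ has fewer than $\xi N$ singular values above $\kappa^2s_i$.
Let $Z=(UQ')^TO_i(VQ)$, so that $\|Z\|\le16$.
Both $VQ(VQ)^T$ and $UQ'(UQ')^T$ have trace at least $k/16$ and Frobenius norm at most $16\sqrt k$.
Hence Lemma \ref{lemix} gives
$$\E\|Z\|_F^2\ge\frac{k^2}{256N}-256\zeta k\ge\frac{\theta^2N}{512}.$$
As $\|Z\|_F^2\le256N$, with probability at least $\xi$ we have $\|Z\|_F^2\ge\theta^2N/1024$.
In that case $Z$ has at least $2\xi N$ singular values above $\theta/64$, and $\theta/64\ge144\kappa$.
If also $\beta_i=1$, then Lemma \ref{lepert}(b) and Fact \ref{fanu} give
$$k_{i+1}\le\nu\Big(A_i^0+\frac{\kappa s_i}{16}Z,\ 8\kappa^2s_i\Big)\le\xi N+\nu(Z,144\kappa)\le k-\xi N.$$
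This proves the claim.

Fewer than $1/\xi$ such decreases can occur while $k_i>\theta N$.
Choose $q$ so that $q$ independent trials with success probability $\xi/2$ have fewer than $1/\xi$ successes with probability at most $p/2$,
and let $\gamma=s_q$.
\end{proof}

\section{The additive preprocessor}\label{scon}

In this section and the next one $n$ is a power of $2$.

\subsection{Constants, threads and blocks}

Fix
$$p=2^{-21},\qquad K_0=2^{31},\qquad\Lambda=2^{37}=64K_0,\qquad K=\Lambda^{32}.$$
Let $\gamma$ be given by Lemma \ref{lekill} for $\theta=1/(4K_0)$ and $p$.
Let $W$ be a power of $8$ such that $W\ge K^{42}$ and $3W^{-1/3}\le\gamma$.
All these numbers are absolute constants.
Let $T$ be the least power of $2$ with $T\ge10^4\log(2n/\delta)$.

The seed consists of $2T$ {\em words} $\omega_t$, $-T\le t<T$, each having the same sufficiently large constant number of bits.
The {\em threads} are the integers $\mu=0,\dots,T$. For integers $t$ and $\mu$ write
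$$m(t,\mu)=n2^{-t}\Lambda^\mu,\qquad\eta(t,\mu)=W^{-t-\mu}.$$
At time $t$, thread $\mu$ is designed for a matrix of numerical nullity at most $m(t,\mu)$ for the tolerance $\eta(t,\mu)$.

A {\em block} is an interval of integers $J=[a,a+\ell)$, where $\ell\ge1$ is a power of $2$, $\ell$ divides $a$, and $0\le a<T$.
Its {\em parent} $\hat J$ is the block of length $2\ell$ that contains it.
We write
$$J^-=[a-2\ell,a-\ell),\qquad N(J,\mu)=K^\ell m(a,\mu).$$
Then $1\le N(\hat J,\mu)/N(J,\mu)\le(2K)^\ell$.
If $\ell\ge T$, then $a=0$ and $[N(J,\mu)]=n$.

\subsection{The construction}

\begin{algorithm}\label{alg} {\bf An additive preprocessor from a short seed.}

\begin{description}
\item[{\sc Input:}] $n$, $\delta$ and the words $\omega_t$.
\item[{\sc Output:}] An $n\times n$ matrix $R$.
\item[{\sc Computations}] (for every thread $\mu$):
\begin{enumerate}
\item For the blocks of length at least $T$ let $S_{J,\mu}=I_n$.
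For a block $J$ of length $\ell<T$ let $S_{J,\mu}=H_{J,\mu}S_{\hat J,\mu}$.
Here $H_{J,\mu}$ is the sketch of Lemma \ref{lehash} for the sizes $N(J,\mu)\le N(\hat J,\mu)$ and $\zeta=K^{-\ell}$,
generated from the $\ell$ words indexed by $J^-$.
\item For $0\le t<T$ generate from the first half of $\omega_t$ the sketch $H_{t,\mu}$ of Lemma \ref{lehash}
for the sizes $K_0m(t,\mu)\le Km(t,\mu)$ and $\zeta=1/K_0$.
From the second half generate the matrix $X_{t,\mu}$ of Lemma \ref{lekill}, of order $[K_0m(t,\mu)]$.
\item Let $\Psi_{t,\mu}=H_{t,\mu}S_{[t,t+1),\mu}$ and
$$R_{t,\mu}=W^{-2/3}\,\eta(t,\mu)\,\Psi_{t,\mu}^TX_{t,\mu}\Psi_{t,\mu}.$$
\end{enumerate}
Output $R=\sum_{t=0}^{T-1}\sum_{\mu=0}^TR_{t,\mu}$.
\end{description}
\end{algorithm}

The sketch $H_{J,\mu}$ needs $O(\ell\log K)$ bits, so words of constant length suffice.
Different threads, and blocks of different lengths, read the same words.
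We have
\begin{equation}\label{eqnorms}
\|H_{J,\mu}\|\le K^\ell,\qquad\|H_{t,\mu}\|^2\le K,\qquad\rank R_{t,\mu}\le K_0m(t,\mu).
\end{equation}
A product of sketches is a sketch, and $\|\Psi_{t,\mu}\|^2\le2^t$.
Therefore $\|R\|\le4W^{-2/3}\le1$, and $R$ has the form stated in Theorem \ref{thmain}(i).
Its entries are dyadic rationals with $O(T)$ bits, computable in time polynomial in $n$ and $T$.

\begin{theorem}\label{thcore}
For every $n\times n$ matrix $A$ we have $\sigma_n(A+R)>W^{-2T}$ with probability at least $1-\delta$.
\end{theorem}

\subsection{The lag and good blocks}

The following notions are used only in the analysis. Fix $A$. For all integers $t\le T$ write
$$A_t=A+\sum_{0\le\tau<t}\ \sum_\mu R_{\tau,\mu}.$$
Define the {\em lag} $\lambda_t$ as follows. For $t\le0$ let $\lambda_t=0$.
For $t>0$ let $\lambda_t$ be the least integer $\mu\ge\lambda_{t-1}$ such that $\nu(A_t,\eta(t,\mu))\le m(t,\mu)$.
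Since $m(t,t)\ge n$ for $t>0$, we have $\lambda_t\le\max\{t,0\}$, and so $\lambda_t$ is a thread.
Write $m_t=m(t,\lambda_t)$ and $\eta_t=\eta(t,\lambda_t)$. For all $t\le t'\le T$,
\begin{equation}\label{eqmono}
\nu(A_t,\eta_t)\le m_t,\qquad\eta_{t'}\le W^{-(t'-t)}\eta_t,\qquad m_t\le2^{t'-t}m_{t'}.
\end{equation}
The matrix $A_t$ and the lag $\lambda_t$ depend only on the words before $t$.
The sketch $S_{J,\mu}$ of a block $J=[a,a+\ell)$ depends only on the words before $a-\ell$.

\begin{definition}\label{degood}
A block $J=[a,a+\ell)$ is {\em good at time $t$} if, for every thread $\mu$ with $|\mu-\lambda_t|\le\ell$,
the sketch $S_{J,\mu}$ is $\frac1{2\ell}$-isometric with $m_t\Lambda^{-\ell}$ exceptions on each of the spaces
$\Y(A_t,\eta_tW^{2\ell})$ and $\Y(A_t^T,\eta_tW^{2\ell})$.
The block is {\em good} if it is good at all times $t\le T$ with $a-2\ell\le t\le a+\ell$, and {\em bad} otherwise.

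For a power $\ell$ of $2$, an interval $[t,t')$ with $t'\le T$ is {\em $\ell$-regular} if $0\le t'-t\le\ell$
and every block of length at least $\ell$ that meets it is good at time $t$.
\end{definition}

Blocks of length at least $T$ are good, because their sketches are identity matrices.
An interval of length at most $\ell$ is $\ell$-regular whenever it meets no bad block of length at least $\ell$.

\section{Proof of Theorem \ref{thcore}}\label{sproof}

We show that the lag stays small.
All arguments about $A_t$ apply equally to $A_t^T$.
The first two subsections are deterministic, except for Lemma \ref{lefail}.

\subsection{Bounds on the sketches and on the updates}

\begin{lemma}\label{lesplit}
Let $\ell$ be a power of $2$ and let $J$ be a block of length at most $\ell$.
Suppose that all blocks of length at least $\ell$ that contain $J$ are good at time $t$.
Let $|\mu-\lambda_t|\le\ell$ and $0<s\le\eta_tW^\ell$. Then $S_{J,\mu}=S'+S''$, where
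$$\|S'D(A_t,s)^{-1}\|\le4K^\ell,\qquad\rank S''\le2m_t\Lambda^{-\ell}.$$
\end{lemma}

\begin{proof}
For $k\ge0$ let $J_k\supseteq J$ be the block of length $\ell_k=2^k\ell$.
Let $\mathbb V_k$ be the orthogonal complement of $\Y(A_t,\eta_tW^{2\ell_{k-1}})$ in $\Y(A_t,\eta_tW^{2\ell_k})$ for $k\ge1$,
and let $\mathbb V_0=\Y(A_t,\eta_tW^{2\ell})$.
These spaces are invariant under $D(A_t,s)$, and their orthogonal sum is $\R^n$.

Since $J_k$ is good at time $t$, we have $\|S_{J_k,\mu}x\|\le2\|x\|$ on a subspace $\mathbb V_k'\subseteq\mathbb V_k$ of codimension at most $m_t\Lambda^{-\ell_k}$.
We obtain $S_{J,\mu}$ from $S_{J_k,\mu}$ by applying the factors of blocks whose lengths are distinct powers of $2$ below $\ell_k$.
By (\ref{eqnorms}), $\|S_{J,\mu}x\|\le2K^{\ell_k}\|x\|$ on $\mathbb V_k'$.

Let $S'$ be $S_{J,\mu}$ times the orthogonal projector onto $\bigoplus_k\mathbb V_k'$. The rank bound follows.
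For $k\ge1$ the singular values of $A_t$ on $\mathbb V_k$ exceed $\eta_tW^{\ell_k}\ge sW^{\ell_k/2}$,
so $D(A_t,s)^{-1}$ has norm at most $W^{-\ell_k/4}$ there. Hence
$$\|S'D(A_t,s)^{-1}\|\le2K^\ell+2\sum_{k\ge1}(KW^{-1/4})^{\ell_k}\le4K^\ell.\qedhere$$
\end{proof}

Apply the lemma to $J=[\tau,\tau+1)$, once for $A_t$ and once for $A_t^T$, and use $\|H_{\tau,\mu}^TX_{\tau,\mu}H_{\tau,\mu}\|\le K$.
Under the assumptions of the lemma we obtain
\begin{equation}\label{eqterm}
R_{\tau,\mu}=\Delta+L,\qquad\|\Delta\|_{A_t,s}\le16K^{2\ell+1}W^{-2/3}\eta(\tau,\mu),\qquad\rank L\le4m_t\Lambda^{-\ell}.
\end{equation}

\begin{lemma}\label{leupd}
Let $[t,t')$ be $\ell$-regular, let $0<s\le\eta_tW^\ell$, and let $g$ be an integer with $|g|\le\ell$.
Write $R^{(\mu)}=\sum_{\max\{t,0\}\le\tau<t'}R_{\tau,\mu}$. Then

(a) $\rank\sum_{\mu<\lambda_t+g}R^{(\mu)}\le m_t\Lambda^g/16$;

(b) $\sum_{\mu\ge\lambda_t+g}R^{(\mu)}=\Delta+L$, where
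$\|\Delta\|_{A_t,s}\le2K^{6\ell}W^{-g-2/3}\eta_t$ and $\rank L\le16\ell^2m_t\Lambda^{-\ell}$.
\end{lemma}

\begin{proof}
Summing the rank bounds of (\ref{eqnorms}) over $\tau$ and $\mu$ gives at most $4K_0m_t\Lambda^{g-1}$. This is (a).

Let $\mu=\lambda_t+u$ with $u\ge g$, and let $h=\max\{\ell,u\}$.
Apply (\ref{eqterm}) with $\ell$ replaced by the least power of $2$ that is at least $h$, and sum over the at most $\ell$ values of $\tau$.
This splits $R^{(\mu)}$ into a part of norm at most $32K^{4h+1}W^{-u-2/3}\eta_t\le K^{6h}W^{-u-2/3}\eta_t$, in the norm $\|\cdot\|_{A_t,s}$,
and a part of rank at most $4\ell m_t\Lambda^{-h}$.
When $u$ grows by $1$, the bound $K^{6h}W^{-u-2/3}\eta_t$ is at least halved.
Moreover $\sum_{u\ge-\ell}\Lambda^{-h}\le4\ell\Lambda^{-\ell}$. Summing over $u$ proves (b).
\end{proof}

The next corollary limits the damage that can be done during $\ell$ steps, provided that the long blocks are good.

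\begin{corollary}\label{cocrude}
If $[t,t')$ is $\ell$-regular, then $\nu(A_{t'},\eta_t/6)\le m_t\Lambda^\ell$ and $\lambda_{t'}\le\lambda_t+2\ell$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{leupd} with $g=\ell$ and $s=\eta_t$, and note that $2(K^6/W)^\ell\le1/6$.
Lemma \ref{lepert}(b), Fact \ref{fanu} and (\ref{eqmono}) give
$$\nu(A_{t'},\eta_t/6)\le m_t(1+\Lambda^\ell/16+16\ell^2\Lambda^{-\ell})\le m_t\Lambda^\ell.$$
The same bound holds at every time $\tau\in(t,t']$.
For $\mu=\lambda_t+2\ell$ we have $\eta(\tau,\mu)\le\eta_t/6$ and $m(\tau,\mu)\ge m_t\Lambda^\ell$.
Hence $\lambda_\tau\le\mu$ by induction on $\tau$.
\end{proof}

\subsection{Reusing old random bits}

Let $J=[a,a+\ell)$ be a block with $\ell<T$, and write $b=a-2\ell$, so that $J^-=[b,b+\ell)$.
The {\em test spaces} of $J$ are $\Y(A_b,\eta_bW^{4\ell})$ and $\Y(A_b^T,\eta_bW^{4\ell})$.

\begin{definition}
The block $J$ {\em fails} if both of the following hold.
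(i) Its test spaces have dimension at most $m_b\Lambda^{9\ell}$.
(ii) For some test space $\Y$ and some thread $\mu$ with $|\mu-\lambda_b|\le9\ell$,
the sketch $H_{J,\mu}$ is not $\frac1{16\ell}$-isometric on $S_{\hat J,\mu}\Y$ with $m_b\Lambda^{-2\ell}$ exceptions.
\end{definition}

\begin{lemma}\label{lefail}
Whether $J$ fails depends only on the words before $b+\ell$.
Given the words before $b$, it fails with probability at most $p^\ell$.
\end{lemma}

\begin{proof}
The words before $b$ determine $A_b$, $\lambda_b$ and $S_{\hat J,\mu}$, and $H_{J,\mu}$ is generated from the words in $[b,b+\ell)$.
Apply Lemma \ref{lehash} with $d=m_b\Lambda^{9\ell}$.
For the threads concerned, $N=N(J,\mu)\ge K^\ell m_b\Lambda^{-10\ell}$, and so $2d^2/N+\zeta d\le3m_b\Lambda^{-4\ell}$.
Each of the at most $38\ell$ pairs $(\Y,\mu)$ therefore contributes a probability of at most $768\ell^2\Lambda^{-2\ell}$.
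The sum is at most $\Lambda^{-\ell}\le p^\ell$.
\end{proof}

The test looks only at the old matrix $A_b$. The next lemma shows that it nevertheless controls $J$ at all later times up to the end of the block.

\begin{lemma}\label{legood}
Suppose that $J$ does not fail and that all blocks of length at least $2\ell$ that meet $[a-10\ell,a+\ell)$ are good. Then $J$ is good.
\end{lemma}

\begin{proof}
Write $s=\eta_bW^{4\ell}$, $\Y=\Y(A_b,s)$ and $D=D(A_b,s)$.

{\em The test spaces are small.}
The interval $[b-8\ell,b)$ is $8\ell$-regular, and $s\le\eta_{b-8\ell}/6$.
By Corollary \ref{cocrude} and (\ref{eqmono}),
$\dim\Y\le m_{b-8\ell}\Lambda^{8\ell}\le m_b\Lambda^{9\ell}$.
Since $J$ does not fail, statement (ii) of the definition is false.

{\em Four linear restrictions.}
Fix a time $t$ with $b\le t\le a+\ell$ and a thread $\mu$ with $|\mu-\lambda_t|\le\ell$.
The interval $[b,t)$ is $4\ell$-regular, so $\lambda_b\le\lambda_t\le\lambda_b+8\ell$ and $|\mu-\lambda_b|\le9\ell$.
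Write $\hat S=S_{\hat J,\mu}$ and $H=H_{J,\mu}$.

Lemma \ref{leupd}, with $4\ell$ in place of $\ell$ and $g=-3\ell$, gives $A_t=A_b+\Delta+L$, where
$$\|\Delta\|_{A_b,s}\le\kappa s,\qquad\kappa=2(K^{24}/W)^\ell,\qquad\rank L\le m_b\Lambda^{-2\ell}.$$
Lemma \ref{lesplit}, at time $b$ and with $16\ell$ in place of $\ell$, gives $\hat S=S'+S''$, where
$$\|S'D^{-1}\|\le4K^{16\ell},\qquad\rank S''\le2m_b\Lambda^{-16\ell}.$$
For $x\in\Y(A_t,\eta_tW^{2\ell})$ write $x=y+z$ with $y\in\Y$ and $z\perp\Y$. Impose the following linear conditions on $x$.
\begin{enumerate}
\item $Lx=0$.
\item $S''z=0$.
\item $\hat Sy$ lies in the subspace of $\hat S\Y$ on which $H$ is $\frac1{16\ell}$-isometric.
\item $x$ lies in the subspace of $\Y(A_t,\eta_tW^{4\ell})$ on which $\hat S$ is $\frac1{4\ell}$-isometric.
Such a subspace exists because $\hat J$ is good at time $t$.
\end{enumerate}
Their total codimension is at most $3m_b\Lambda^{-2\ell}+m_t\Lambda^{-2\ell}$.
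This is at most $m_t\Lambda^{-\ell}$, because $m_b\le8^\ell m_t$.

{\em The isometry bound.}
Let $x$ be a unit vector satisfying these conditions.
Then $\|(A_b+\Delta)x\|=\|A_tx\|\le\eta_bW^{2\ell}\le\kappa s$, and Lemma \ref{lepert}(a) gives $\|Dz\|\le3\kappa$.
Hence
$$\max\{\|\hat Sz\|,\|H\hat Sz\|\}\le12\kappa K^{17\ell}=24(K^{41}/W)^\ell\le\frac1{32\ell}.$$
In particular $\|\hat Sy\|\le2$. Therefore
\begin{align*}
\big|\|H\hat Sx\|-1\big|&\le\|H\hat Sz\|+\big|\|H\hat Sy\|-\|\hat Sy\|\big|+\|\hat Sz\|+\big|\|\hat Sx\|-1\big|\\
&\le\frac1{32\ell}+\frac1{8\ell}+\frac1{32\ell}+\frac1{4\ell}<\frac1{2\ell}.
\end{align*}
The same argument applies to $A_t^T$, so $J$ is good at time $t$.
\end{proof}

\subsection{A single step}

For $0\le t<T$ we say that {\em step $t$ fails} if $[t,t+1)$ is $1$-regular and $\lambda_{t+1}>\lambda_t$.
Regularity of $[t,t+1)$ involves only the blocks containing $t$, at time $t$, so it depends only on the words before $t$.

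\begin{lemma}\label{lestep}
Given the words before $t$, step $t$ fails with probability at most $p$.
\end{lemma}

\begin{proof}
Assume that $[t,t+1)$ is $1$-regular, and write $\mu=\lambda_t$, $m=m_t$ and $\eta=\eta_t$.
We must show that $\nu(A_{t+1},\eta/W)\le m/2$ with probability at least $1-p$.
Norms and compressions refer to the pair $(A_t,\eta)$.

{\em Removing the other threads.}
By Lemma \ref{leupd}(a) with $g=0$, the threads below $\mu$ contribute a matrix of rank at most $m/16$.
By Lemma \ref{leupd}(b) with $g=1$, the threads above $\mu$ contribute $\Delta_1+L_1$, where
$\|\Delta_1\|_{A_t,\eta}\le2K^6W^{-5/3}\eta$ and $\rank L_1\le16m/\Lambda$.
By (\ref{eqterm}), $R_{t,\mu}=\Delta_2+L_2$, where
$\|\Delta_2\|_{A_t,\eta}\le16K^3W^{-2/3}\eta$ and $\rank L_2\le4m/\Lambda$.

Apply Lemma \ref{lepert}(b) to $\Delta_1+\Delta_2$, with $\kappa=K^4W^{-2/3}$ and $\sigma=\eta/W$.
Both $6\kappa^2\eta$ and $\|\Delta_1^0\|$ are at most $\eta/(2W)$. With Fact \ref{fanu} we obtain, for every value of $\omega_t$,
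\begin{equation}\label{eqstep}
\nu(A_{t+1},\eta/W)\le\nu(A_t^0+R_{t,\mu}^0,\,3\eta/W)+\frac m{16}+\frac{24m}\Lambda.
\end{equation}

{\em The thread $\mu$.}
The spaces $\Y(A_t,\eta)$ and $\Y(A_t^T,\eta)$ have dimension at most $m$.
On each of them $S_{[t,t+1),\mu}$ is $\frac12$-isometric with $m/\Lambda$ exceptions.
By Lemma \ref{lehash}, on the image of each of the two nonexceptional subspaces
$H_{t,\mu}$ is $\frac12$-isometric with $m/16$ exceptions, except with probability $192/K_0\le p/4$.

In that case there are orthonormal bases $Q,Q'$ of subspaces of $\Y(A_t,\eta)$ and $\Y(A_t^T,\eta)$,
of equal codimension at most $m/\Lambda+m/16$,
such that $V=\Psi_{t,\mu}Q$ and $U=\Psi_{t,\mu}Q'$ have all their singular values in $[1/4,4]$.
These matrices are independent of $X_{t,\mu}$. By Fact \ref{fanu},
$$\nu(A_t^0+R_{t,\mu}^0,3\eta/W)\le\nu\Big(\frac{W^{2/3}}\eta Q'^TA_tQ+U^TX_{t,\mu}V,\ 3W^{-1/3}\Big)+\frac m\Lambda+\frac m{16}.$$
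Since $3W^{-1/3}\le\gamma$, Lemma \ref{lekill} bounds the first term by $\theta K_0m=m/4$, except with probability $p/2$.
(That term is $0$ if the subspaces are trivial.)
Thus the right side of (\ref{eqstep}) is at most $3m/8+25m/\Lambda\le m/2$.
\end{proof}

\subsection{Counting the failures}

{\em Mark} the interval $J^-$ for every block $J$ that fails, and the interval $[t,t+1)$ for every step $t$ that fails.
The marked intervals are dyadic subintervals of $[-T,T)$, so the maximal ones are disjoint.
Let $k$ be the total length of the maximal marked intervals.

\begin{lemma}\label{lelag}
We have $\lambda_T\le120k$.
\end{lemma}

\begin{proof}
Let $J=[a,a+\ell)$ be a bad block that does not fail.
By Lemma \ref{legood} there is a bad block $[a',a'+\ell')$ with $\ell'\ge2\ell$ and $|a-a'|\le10\ell+\ell'\le6\ell'$.
Bad blocks have length less than $T$, so repeating this argument leads to a block that fails.
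Thus every bad block $[a,a+\ell)$ has a failing block $J_*=[a_*,a_*+\ell_*)$ with $\ell_*\ge\ell$ and $|a-a_*|\le12\ell_*$.
In particular it lies within distance $14\ell_*$ of the marked interval $J_*^-$, whose length is $\ell_*$.

Let $\mathcal B\subseteq[0,T)$ be the union of all bad blocks and all failing steps.
We have shown that each point of $\mathcal B$ lies within distance $14|\Gamma|$ of a maximal marked interval $\Gamma$.
Hence $|\mathcal B|\le30k$.

If $t\in[0,T)$ is not in $\mathcal B$, then $[t,t+1)$ is $1$-regular and step $t$ does not fail, so $\lambda_{t+1}=\lambda_t$.
Now let $[t,t')$ be a maximal run of consecutive points of $\mathcal B$, and let $\ell$ be the least power of $2$ exceeding $t'-t$.
A bad block that meets this run is contained in it and has length less than $\ell$. Hence the run is $\ell$-regular.
By Corollary \ref{cocrude}, $\lambda_{t'}-\lambda_t\le2\ell\le4(t'-t)$. Sum over the runs.
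\end{proof}

\begin{proof}[Proof of Theorem \ref{thcore}]
Let $\Gamma$ be a dyadic interval. Whether it is marked depends only on the words up to its end.
By Lemmas \ref{lefail} and \ref{lestep}, given the words before $\Gamma$, it is marked with probability at most $(2p)^{|\Gamma|}$.
So a fixed family of disjoint dyadic intervals of total length $j$ is entirely marked with probability at most $(2p)^j$.

Such a family is determined by its union and by the set of its left endpoints.
There are at most $\binom{2T}j2^j$ choices. For $j\ge10^{-4}T$ we obtain
$$\Pr\{k=j\}\le(8eTp/j)^j\le2^{-j}.$$
Hence $\Pr\{k\ge10^{-4}T\}\le2^{1-10^{-4}T}\le\delta$.

If $k<10^{-4}T$, then $\Lambda^{\lambda_T}\le2^{37\cdot120k}\le2^{T/2}$ by Lemma \ref{lelag}, and so $m_T\le n2^{-T/2}<1$.
By (\ref{eqmono}), $A_T=A+R$ has no singular value at most $\eta_T$, and $\eta_T\ge W^{-2T}$.
\end{proof}

\section{Extensions and applications}\label{sext}

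\subsection{Arbitrary dimensions and the proof of Theorem \ref{thmain}}

For any $n$, let $n'$ be the least power of $2$ with $n'\ge n$,
and let $R$ be the leading $n\times n$ block of the output of Algorithm \ref{alg} for $n'$.
Write $\rho=W^{-2T}/3$, so that $\rho\ge(\delta/n)^{O(1)}$ for $n\ge2$.
The following statement also holds for every leading block of $R$, with the same proof and the same $\rho$.

\begin{theorem}\label{thsub}
For every $n$-dimensional subspace $\mathbb V\subset\R^n\times\R^n$, with probability at least $1-\delta$,
\begin{equation}\label{eqsub}
\|u-Rv\|\ge\rho(\|u\|+\|v\|)\quad\text{for all }(v,u)\in\mathbb V.
\end{equation}
\end{theorem}

\begin{proof}
First let $n=n'$. If $\mathbb V$ is the graph $\{(v,-Av)\}$, then Theorem \ref{thcore} gives $\|u-Rv\|\ge3\rho\|v\|$.
Together with $\|u\|\le\|u-Rv\|+\|v\|$ this implies (\ref{eqsub}).
Every $\mathbb V$ is a limit of graphs. There are finitely many seeds, so along a subsequence the set of successful seeds is constant.
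For each of them (\ref{eqsub}) passes to the limit.

For $n<n'$ apply this result to the space of pairs $((v,0),(u,u'))$ with $(v,u)\in\mathbb V$ and $u'\in\R^{n'-n}$.
Given $(v,u)$, choose $u'$ so that the last $n'-n$ coordinates of the residual vanish.
\end{proof}

Theorem \ref{thmain}(ii) is the case where $\mathbb V$ is the graph of $-A/\varepsilon$.
Part (i) was verified in Section \ref{scon}.

\subsection{Preprocessing through fixed factors}

\begin{theorem}\label{thfeed}
Let $A$, $B$ and $C$ have sizes $k\times k$, $k\times n$ and $n\times k$, with $\|B\|,\|C\|\le1$.
Suppose that $\sigma_k(A~|~B)\ge\alpha$ and $\sigma_k(A^T~|~C^T)\ge\alpha'$, where $\alpha,\alpha'\in(0,1]$.
Then, with probability at least $1-\delta$,
$$\sigma_k(A+BRC)\ge\rho\alpha\alpha'/3.$$
\end{theorem}

\begin{proof}
The space $\mathbb K=\{(x,u):Ax+Bu=0\}$ has dimension $n$, and on it
\begin{equation}\label{eqinj}
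\alpha'\|x\|\le\|Ax\|+\|Cx\|\le\|u\|+\|Cx\|.
\end{equation}
Hence $\mathbb V=\{(Cx,u):(x,u)\in\mathbb K\}$ also has dimension $n$. Assume (\ref{eqsub}) for this space.

Let $f=(A+BRC)x$. Choose $(x_0,u_0)$ of norm at most $\|f\|/\alpha$ with $Ax_0+Bu_0=f$.
Then $(x-x_0,RCx-u_0)\in\mathbb K$. The corresponding point $(v,u)\in\mathbb V$ satisfies
$\|u-Rv\|=\|RCx_0-u_0\|\le2\|f\|/\alpha$.
By (\ref{eqsub}) and (\ref{eqinj}), $\|x-x_0\|\le2\|f\|/(\rho\alpha\alpha')$. Therefore $\|x\|\le3\|f\|/(\rho\alpha\alpha')$.
\end{proof}

\subsection{Proof of Theorem \ref{thappl}}

Let $\rho$ correspond to the failure probability $\delta/(3n)$.
The singular values of $M$ lie in $[1/2,3/2]$.
Let $Q$ be a fixed orthogonal matrix, and let $E_k$ consist of the first $k$ columns of $I$.
The leading $k\times k$ block of $MQ$ is $E_k^TQE_k+(\frac12E_k^T)R(QE_k)$.
Apply Theorem \ref{thfeed} with $\alpha=1/2$ and $\alpha'=1$, and take the union over $k$.
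With probability at least $1-\delta/3$,
\begin{equation}\label{eqlead}
\sigma_k(E_k^TMQE_k)=\sigma_k(\Omega_k^TQE_k)\ge\rho/6\quad\text{for all }k.
\end{equation}

(a) Write $A=QG$ with $Q$ orthogonal and $G$ upper triangular.
A leading block of $MA$ is the product of the leading blocks of $MQ$ and $G$, which proves the first claim.
By (\ref{eqlead}), the pivots of $MQ$ are at least $\rho/6$ in absolute value, and its Schur complements have norm at most $15/\rho$.
The matrices $MA$ and $MQ$ have the same multipliers.
Each Schur complement of $MA$ is that of $MQ$ times a trailing block of $G$, and $\|G\|=\|A\|$.

(b) Let the columns of $Q$ be the right singular vectors of $A$, in the order of decreasing singular values.
By the deterministic bound \cite[Theorem 9.1]{HMT11},
$$\|A-P_kA\|\le\sigma_{k+1}(A)\big(1+\|\Omega_k\|\,\|(E_k^TQ^T\Omega_k)^{-1}\|\big).$$
Now apply (\ref{eqlead}).

(c) Assume $\sigma=\sigma_{n-r}(A)>0$, and write $\beta=\rho/9$.
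Apply (\ref{eqlead}) to an orthogonal matrix whose first $r$ columns are the last $r$ left singular vectors of $A$.
Split a unit vector as $y=y_1+y_2$, with $y_2$ in the span of these columns and $y_1$ orthogonal to it. Then
$$\|A^Ty\|\ge\sigma\|y_1\|,\qquad\|U^Ty\|\ge\beta\|y_2\|-\|y_1\|.$$
Considering the cases $\|y_1\|\ge\beta/4$ and $\|y_1\|<\beta/4$ gives $\sigma_n(A~|~U)\ge\sigma\beta/4$.
The same argument for the right singular vectors gives $\sigma_n(A^T~|~U)\ge\sigma\beta/4$.
Condition on $U$ and apply Theorem \ref{thfeed} to $A+UR'U^T$.
The three failure probabilities sum to at most $\delta$. \qed

\section{Limits of weak randomization}\label{slow}

\subsection{The number of random bits}

\begin{theorem}\label{thbits}
Let $n\ge2$, $0<\delta<1$ and $0<\varepsilon\le1$.

(a) Suppose that a random matrix $R$ with $\|R\|\le1$ takes $N$ values,
and that for every $A$ with $\|A\|=1$ the matrix $A+\varepsilon R$ is singular with probability at most $\delta$.
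Then $N\ge\lfloor n/2\rfloor/\delta$.

(b) Suppose that a random matrix $M$ takes $N$ values,
and that for every orthogonal $A$ the first pivot of $MA$ vanishes with probability at most $\delta$.
Then $N\ge(n-1)/\delta$.
\end{theorem}

\begin{proof}
(a) Let $R_1,\dots,R_k$ be the $k=\min\{N,\lfloor n/2\rfloor\}$ most likely values.
Choose unit vectors $x_1,\dots,x_k$ successively, with $x_i$ orthogonal to $x_j$ and to $R_i^TR_jx_j$ for all $j<i$.
Choose unit vectors $x$ orthogonal to all $x_i$ and $y$ orthogonal to all $R_ix_i$.
Then $A=yx^T-\varepsilon\sum_iR_ix_ix_i^T$ has norm $1$, and $(A+\varepsilon R_i)x_i=0$ for all $i$.
Hence $k/N\le\delta<1$, which forces $k=\lfloor n/2\rfloor$.

(b) Choose the first column of $A$ orthogonal to the first rows of the $\min\{N,n-1\}$ most likely values of $M$, and argue in the same way.
\end{proof}

\subsection{Toeplitz and Toeplitz-like preprocessors}

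Let $Z_k$ be the $k\times k$ cyclic shift.
The {\em displacement rank} of an $n\times r$ matrix $U$ is $\rank(Z_nU-UZ_r)$.
For a Toeplitz matrix it is at most $2$.

\begin{theorem}\label{thtoep}
For $6\le r\le n/8$ there is an $n\times r$ matrix $Q$ with orthonormal columns such that
$$\sigma_r(Q^TU)\le2^{-\lfloor r/(4d)\rfloor}\|U\|$$
for every $d\ge1$ and every $n\times r$ matrix $U$ of displacement rank at most $d$.
Consequently the projector $A=I-QQ^T$ satisfies
$\sigma_n(A+UV^T)\le2^{-\lfloor r/(4d)\rfloor}\|U\|\,\|V\|$ for all such $U$ and all $V$.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projector onto the real invariant subspace of $Z_n$
for the eigenvalues $\exp(2\pi\sqrt{-1}\,j/n)$ with $|j|\le r/2$.
It has rank at least $r$, commutes with $Z_n$, and satisfies $\|(I-Z_n)\Pi\|\le\pi r/n<1/2$.
Choose the columns of $Q$ in its range.

The real invariant subspace of $Z_r$ for the eigenvalues $z$ with $|1-z|\ge1$ has dimension at least $2r/3-1\ge r/2$.
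Let $q=\lfloor r/(4d)\rfloor$. This subspace contains a vector $x\ne0$ that satisfies the at most $r/4$ linear conditions
$$(Z_nU-UZ_r)Z_r^ix=0,\qquad0\le i<q.$$
For $w=(I-Z_r)^qx$ we then have $Uw=(I-Z_n)^qUx$ and $\|w\|\ge\|x\|$.
Hence $\|Q^TUw\|\le\|\Pi Uw\|\le2^{-q}\|U\|\,\|w\|$, which proves the first claim.

Since $Q^TU$ is square, some unit vector $y$ in the range of $Q$ has $\|U^Ty\|\le2^{-q}\|U\|$.
As $Ay=0$, the second claim follows.
\end{proof}

Likewise, let $A$ be an orthogonal matrix whose first $r$ columns form $Q$.
For every Toeplitz multiplier $M$, the leading $r\times r$ block of $MA$ has a singular value at most $2^{-\lfloor r/8\rfloor}\|M\|$.

\section{Related work, the present progress, and further study}\label{srel}

Gaussian perturbations were analyzed by Sankar, Spielman and Teng \cite{SST06}.
Sparse perturbations that need $n^{1+\theta}$ random bits, for any fixed $\theta>0$, follow from Tao and Vu \cite{TV08}.
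Shah, Srivastava and Zeng \cite{SSZ24} use $n\,{\rm polylog}\,n$ bits with a superpolynomial bound on the condition number.
The closest earlier work is \cite{CDDR26}, which reaches $O(n\log n)$ bits and asks how many are needed.
For polynomial condition numbers, Theorems \ref{thmain} and \ref{thbits} give the answer $\Theta(\log(n/\delta))$.
Colbrook \cite{C26} studies deterministic regularization of the eigenproblem by an algorithm that computes with the input matrix.
Our perturbations are chosen before the input is known.

Gaussian multipliers for GENP and for sampling with no oversampling are treated in \cite{PQZ12} and \cite{PQY15}.
Urschel \cite{U26} determines the growth exponent for Haar orthogonal multipliers.
In exact arithmetic, short seeds are provided by the rank extractors of Gabizon and Raz \cite{GR08}; see also \cite{FG15}.
Those constructions guarantee that a rank is preserved, but they give no polynomial bound on a condition number.
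Theorem \ref{thsub} and bound (\ref{eqlead}) are numerically stable counterparts over the reals.

Several of our tools are standard.
Lemma \ref{lemix} constructs a quantum expander from a Cayley graph, as in \cite{BST10} and \cite{H08}.
Lemma \ref{lehash} is a block version of the second moment analysis of the sparse sketches of \cite{CW13}, given in \cite{MM13} and \cite{NN13}.
The hierarchy of good blocks and the counting of isolated failures follow the pattern of
multiscale analysis \cite{FS83} and of fault tolerant computation \cite{G86}.
The delayed threads play the role of rewinding in interactive coding \cite{S92}.
Theorem \ref{thtoep} uses the link between displacement rank and singular value decay developed by Beckermann and Townsend \cite{BT17}.
The failure of Gaussian circulant multipliers on the Fourier matrix was shown in \cite{PQY15}.
The new elements are the construction of Section \ref{scon} and its analysis,
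in particular the reuse of old bits in Lemma \ref{legood} and the separation of the threads by rank and by norm in Lemma \ref{leupd}.

Three questions remain open here.
Can $O(\log n)$ bits give the Gaussian condition number $n^{1+o(1)}$?
Can an equally short seed also separate the eigenvalues and bound the condition number of the eigenvectors, as pseudospectral shattering requires?
Finally, Theorem \ref{thtoep} excludes a single circulant multiplier,
but it does not decide whether two independent ones, applied on both sides, stabilize GENP for every input.

\begin{thebibliography}{CDDR26}

\bibitem[BST10]{BST10} A. Ben-Aroya, O. Schwartz, A. Ta-Shma, Quantum expanders: motivation and construction, {\em Theory of Computing} 6 (2010), 47--79.

\bibitem[BT17]{BT17} B. Beckermann, A. Townsend, On the singular values of matrices with displacement structure, {\em SIAM J. Matrix Anal. Appl.} 38 (2017), 1227--1248.

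\bibitem[C26]{C26} M. J. Colbrook, Deterministic regularisation of the nonsymmetric eigenproblem, arXiv:2611.28614, 2026.

\bibitem[CDDR26]{CDDR26} S. Chenakkod, M. Derezi\'nski, X. Dong, M. Rudelson, Well-conditioned oblivious perturbations in linear space, arXiv:2604.23193, 2026.

\bibitem[CW13]{CW13} K. L. Clarkson, D. P. Woodruff, Low rank approximation and regression in input sparsity time, {\em Proc. STOC}, 2013.

\bibitem[FG15]{FG15} M. A. Forbes, V. Guruswami, Dimension expanders via rank condensers, {\em Proc. RANDOM}, 2015; arXiv:1411.7455.

\bibitem[FS83]{FS83} J. Fr\"ohlich, T. Spencer, Absence of diffusion in the Anderson tight binding model for large disorder or low energy, {\em Comm. Math. Phys.} 88 (1983), 151--184.

\bibitem[G86]{G86} P. G\'acs, Reliable computation with cellular automata, {\em J. Comput. System Sci.} 32 (1986), 15--78.

\bibitem[GR08]{GR08} A. Gabizon, R. Raz, Deterministic extractors for affine sources over large fields, {\em Combinatorica} 28 (2008), 415--440.

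\bibitem[H08]{H08} A. W. Harrow, Quantum expanders from any classical Cayley graph expander, {\em Quantum Inf. Comput.} 8 (2008), 715--721.

\bibitem[HMT11]{HMT11} N. Halko, P. G. Martinsson, J. A. Tropp, Finding structure with randomness, {\em SIAM Review} 53 (2011), 217--288.

\bibitem[K07]{K07} M. Kassabov, Symmetric groups and expander graphs, {\em Invent. Math.} 170 (2007), 327--354.

\bibitem[MM13]{MM13} X. Meng, M. W. Mahoney, Low-distortion subspace embeddings in input-sparsity time and applications to robust linear regression, {\em Proc. STOC}, 2013.

\bibitem[NN13]{NN13} J. Nelson, H. L. Nguyen, OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings, {\em Proc. FOCS}, 2013.

\bibitem[PQY15]{PQY15} V. Y. Pan, G. Qian, X. Yan, Random multipliers numerically stabilize Gaussian and block Gaussian elimination: proofs and an extension to low-rank approximation, {\em Linear Algebra Appl.} 481 (2015), 202--234; arXiv:1406.5802.

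\bibitem[PQZ12]{PQZ12} V. Y. Pan, G. Qian, A.-L. Zheng, Randomized matrix computations, arXiv:1210.7476, 2012.

\bibitem[S92]{S92} L. J. Schulman, Communication on noisy channels: a coding theorem for computation, {\em Proc. FOCS}, 1992.

\bibitem[S26]{S26} N. Amsel et al., Linear systems and eigenvalue problems: open questions from a Simons workshop, arXiv:2602.05394, 2026.

\bibitem[SST06]{SST06} A. Sankar, D. A. Spielman, S.-H. Teng, Smoothed analysis of the condition numbers and growth factors of matrices, {\em SIAM J. Matrix Anal. Appl.} 28 (2006), 446--476.

\bibitem[SSZ24]{SSZ24} R. Shah, N. Srivastava, E. Zeng, Sparse pseudospectral shattering, preprint, 2024.

\bibitem[TV08]{TV08} T. Tao, V. Vu, Random matrices: the circular law, {\em Commun. Contemp. Math.} 10 (2008), 261--307.

\bibitem[U26]{U26} J. Urschel, On the growth factor of random matrices, arXiv:2610.06785, 2026.

\end{thebibliography}

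\end{document}
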